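# Steady states of aggregation–diffusion equations can hide all but a small fraction of the Fourier modes of a smooth kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The interaction kernel of an aggregation–diffusion equation on the circle can be recovered from an exact steady state only at the Fourier modes where that state does not vanish. Here, we ask how many modes can be lost when there is no external potential. We show that every kernel identifiable from an even steady state is a limit of smooth kernels having a nearby steady state whose spectrum has arbitrarily small density. Such a state is compatible with any smooth even behaviour of the kernel outside a short interval. Near the Kuramoto kernel, we obtain infinite-dimensional families of strictly attractive kernels that share their entire set of steady states, including a single-peaked one.

We also prove lower bounds. A single-peaked steady state has infinitely many nonzero coefficients in at least $\varphi(q)/2$ residue classes modulo $q$, where $\varphi$ is Euler's function. The value $\varphi(q)+1$ occurs for every $q\ge2$, with kernels of any prescribed finite smoothness. If the kernel is real analytic, all $q$ classes occur.

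## 1. Introduction

Aggregation–diffusion equations describe cell sorting, animal grouping and the synchronisation of noisy oscillators. In each of these settings the density is much easier to measure than the interaction kernel that shapes it, and it is often observed only after it has settled. It is therefore important to know how much of the kernel an equilibrium retains.

Loman, Salmaniw, León Villares, Carrillo and Baker [1] studied this question on the circle. They proved that a steady state determines the kernel if the external potential is known and none of the state's Fourier coefficients vanishes. They also proved that two steady states determine both the kernel and the potential if they differ at every nonzero mode. Some such condition is needed, since a profile with several identical, equally spaced peaks has many zero coefficients. One might hope, however, that symmetry is essentially the only obstruction. A stable, single-peaked state of a smooth attractive kernel would then reveal all of the modes, or at least a fixed proportion of them.

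Similar conditions occur elsewhere in kernel inference. Della Maestra and Hoffmann [2] assume that a Fourier transform built from the density does not vanish. Amorino et al. [3] analyse the zeros of the transform of the invariant density on the line, where confinement makes these zeros isolated. For deterministic particle systems, Hao, Maggioni and Zhong [4] find that equilibria constrain the kernel only at the pairwise distances that occur. That obstruction is absent here, because steady states are strictly positive. On the circle, Balasubramanian, Banerjee and Rigollet [5] derive the quadratic system satisfied by the Fourier coefficients and describe the periodicity of bifurcating states. Profiles with few modes can also be made stationary by choosing the external potential [6]. To our knowledge, none of this work determines how sparse the spectrum can be when neither a shorter period nor a potential is responsible.

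In this work, we show that no positive proportion of the modes is guaranteed. Steady states that hide all but an arbitrarily small fraction of a $C^\infty$ kernel occur arbitrarily close to every even, potential-free steady state to which the single-profile criterion of [1] applies. Attractivity, energy minimality and knowledge of all steady states at the given interaction strength do not prevent this. The hidden modes in our examples fill residue classes. For single-peaked states we determine, within a factor of about two, the least number of classes that must remain visible, and we show that real analytic kernels cannot hide any class.

## 2. The aggregation–diffusion equation

We work on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Convolutions, norms and integrals over $\mathbb T$ use the normalised measure $\mathrm dx/2\pi$. We consider

$$\partial_tu=\partial_x^2u+\partial_x\big(u\,\partial_x[W*u]\big).\tag{2.1}$$

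After rescaling, this is the model of [1] with zero external potential and with the interaction strength absorbed into $W$.

We write $[f]_k$ for the $k$th Fourier coefficient of $f$, and $\operatorname{spec}f=\{k\in\mathbb Z:[f]_k\ne0\}$. A *kernel* is a real even function in $H^2(\mathbb T)$. Additive constants in $W$ play no role, so we set
$$\|W\|_{H^s}^2=\sum_{k\neq0}|k|^{2s}|[W]_k|^2 .$$
A kernel is *strictly attractive* if $W'>0$ on $(0,\pi)$. A profile $u$ is *single-peaked* if it is even and $u'<0$ on $(0,\pi)$.

The steady states of Equation (2.1) are the positive continuous functions $u$ with $[u]_0=1$ for which $\log u+W*u$ is constant [7]. Equivalently,

$$[\log u]_k=-[W]_k\,[u]_k,\qquad k\ne0.\tag{2.2}$$

The free energy $\int u\log u+\frac12\int u\,(W*u)$ attains its minimum over probability densities, and every minimiser is a steady state [7].

## 3. Structural identifiability

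By Equation (2.2), a steady state $u$ of $W$ is also a steady state of $W+Q$ exactly when $[Q]_k=0$ for all nonzero $k\in\operatorname{spec}u$. This is the mechanism behind [1, Theorem 3.2], and it suggests the following terminology.

**Definition 3.1 (Visible modes).** A mode $k$ is *visible* in $u$ if $k\in\operatorname{spec}u$, and *hidden* otherwise. We denote by $\nu_q(u)$ the number of residue classes modulo $q$ that contain infinitely many visible modes. A *periodic set* is a union of $n$ residue classes modulo some $L$, and its *density* is $n/L$.

Our main result starts from any even steady state that identifies its kernel.

**Theorem 3.2.** *Let $s\ge2$ be an integer, and let $W_0\in H^s$ be a kernel with an even steady state $u_0$ such that $\operatorname{spec}u_0=\mathbb Z$. For every $\varepsilon\in(0,1)$ there is a $C^\infty$ kernel $W$ with an even steady state $u$ such that*
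$$\|W-W_0\|_{H^s}+\|u-u_0\|_\infty<\varepsilon$$
*and the following hold.*

(i) **Sparsity of the visible modes.** *The spectrum of $u$ is contained in a periodic set of density less than $\varepsilon$.*

(ii) **Non-identifiability in physical space.** *For every real even $G\in C^\infty(\mathbb T)$, there is a $C^\infty$ kernel that equals $G$ on $\varepsilon\le|x|\le\pi$ and has $u$ as a steady state.*

Taking $G=0$ shows that exact knowledge of $u$ cannot distinguish $W$ from an interaction of range $\varepsilon$. Further steady states need not recover any of the hidden modes.

**Theorem 3.3.** *Let $\lambda>1$ and $\varepsilon\in(0,1)$. There exist a $C^\infty$ kernel $W$ with $\|W+2\lambda\cos x\|_{H^3}<\varepsilon$, a single-peaked profile $u$, a periodic set $\mathcal H=-\mathcal H$ of density greater than $1-\varepsilon$, and $\delta>0$ with the following property. For every kernel $Q$ with $\operatorname{spec}Q\subset\mathcal H$ and $\|Q\|_{H^3}<\delta$, the kernel $W+Q$ is strictly attractive, and its steady states are exactly the constant state and the translates of $u$. These translates are the global minimisers of its free energy.*

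Finally, we bound what can be hidden.

**Theorem 3.4.** *Let $u$ be a nonconstant steady state of a kernel $W$, and let $q\ge2$.*

(i) **Absence of long gaps.** *There is a visible mode in $(n,2n]$ for every integer $n>\|W'\|_2\|u\|_2$.*

(ii) **The number of visible classes.** *If $[\log u]_1\ne0$, and in particular if $u$ is single-peaked, then $\nu_q(u)\ge\varphi(q)/2$. Conversely, for every integer $s\ge3$, some strictly attractive kernel in $H^s$ has a single-peaked steady state with $\nu_q=\varphi(q)+1$.*

(iii) **Analytic kernels.** *If $W$ is real analytic and $u$ has minimal period $2\pi$, then $\nu_q(u)=q$.*

Part (iii) shows that $C^\infty$ cannot be replaced by real analytic in Theorem 3.2(i). Part (ii) shows that the arithmetic in our construction is unavoidable: the visible set can be sparse only modulo integers for which $\varphi(q)/q$ is small.

## 4. Construction of steady states with sparse spectrum

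We construct the profile first and read off the kernel from Equation (2.2). We therefore need a function $v$ such that both $v$ and $e^v$ have sparse spectrum, with control of the ratio $[v]_k/[e^v]_k$ at every mode of $v$.

We shall make $e^v$ a rational function of $z=e^{ix}$. Its large Fourier coefficients then depend only on its poles, while those of $v$ depend on the multiplicities of its zeros and poles. We arrange these two sets of data separately.

Throughout this section $s\ge2$ is fixed, $N=s+2$ and $M=2N$. We identify Fourier series with Laurent series in $z$. Given $q\ge2$, we put $\omega=e^{2\pi i/q}$ and

$$U_q=\{k\in\mathbb Z:\gcd(k,q)=1\},\qquad B_q=U_q\cup q\mathbb Z,$$

$$\Pi_af(z)=\frac1q\sum_{j=0}^{q-1}\omega^{-aj}f(\omega^jz)=\sum_{k\equiv a\ (\mathrm{mod}\ q)}[f]_kz^k .$$

### 4.1. Kernels can be read off from profiles

Call a real even continuous function $v$ *admissible* if $\operatorname{spec}v\subset\operatorname{spec}e^v$ and

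$$W_v=-[e^v]_0\sum_{k\in\operatorname{spec}v\setminus\{0\}}\frac{[v]_k}{[e^v]_k}\,z^k$$

belongs to $H^s$. Then $e^v/[e^v]_0$ is a steady state of $W_v$. On admissible functions we use the metric
$$\operatorname{dist}(v,w)=\|v-w\|_\infty+\|W_v-W_w\|_{H^s}.$$

**Lemma 4.1.** *Let $v_j$ be real even continuous functions converging uniformly to $v$. Suppose that:*

(a) *for each $k\ge1$, either $[e^v]_k\ne0$, or $[v_j]_k=0$ for all large $j$;*

(b) *there are $C,k_1,j_1$ such that $|[v_j]_k|\le Ck^{-s-1}|[e^{v_j}]_k|$ for $k\ge k_1$ and $j\ge j_1$.*

*Then $v$ is admissible, so is $v_j$ for large $j$, and $\operatorname{dist}(v_j,v)\to0$.*

*Proof.* Condition (a) gives $\operatorname{spec}v\subset\operatorname{spec}e^v$. Together with (b), it gives the same inclusion for $v_j$ when $j$ is large. By (a), each coefficient of $W_{v_j}$ converges to that of $W_v$. By (b), dominated convergence applies in $H^s$. ∎

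**Lemma 4.2.** *Let $v$ and $S$ be real, even and continuous, and suppose that $S$ attains its maximum on $\mathbb T$ only at $0$. Then $\operatorname{spec}e^{v+\eta S}=\mathbb Z$ for all but countably many $\eta\in\mathbb R$.*

*Proof.* The coefficient $\int e^{v+\eta S}\cos kx$ is entire in $\eta$. It is positive for large $\eta$, because the normalised weight concentrates at $0$. Hence it has only countably many zeros. ∎

### 4.2. The logarithm of the profile can be made a trigonometric polynomial

Call a nonconstant real even trigonometric polynomial $P$ *$q$-regular* if:

- $\operatorname{spec}P\subset U_q$, and the leading coefficient of $P$ is positive;
- $[e^P]_k\ne0$ for all $k$;
- $[e^P]_k>0$ for all $k\in q\mathbb Z$ and for all sufficiently large $k$.

Such a polynomial is admissible. For example, $\beta\cos x$ with $\beta>0$ is $q$-regular for every $q\ge2$.

**Lemma 4.3.** *Let $W_0,u_0$ be as in Theorem 3.2, and put $v_0=\log u_0-[\log u_0]_0$. For every $\varepsilon>0$ there are $P$ and $X$ such that $\operatorname{dist}(P,v_0)<\varepsilon$, and $P$ is $q$-regular whenever $q\ge2$ has no prime factor at most $X$.*

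*Proof.* Write $u_0=c\,e^{v_0}$, and note that $W_{v_0}=W_0$ up to a constant. Choose $m\ge1$ with $e\|u_0\|_\infty\sum_{|k|>m}|[W_0]_k|\le\frac12$. For $n>m$ put

$$\Gamma_n(v)=\sum_{|k|\le m}[v_0]_kz^k-c\sum_{m<|k|\le n}[W_0]_k[e^v]_kz^k .$$

This map has Lipschitz constant at most $\frac12$ on the closed unit ball about $v_0$ in the space of real even continuous functions. By Equation (2.2), $\Gamma_n(v_0)\to v_0$ uniformly. Hence, for large $n$, it has a fixed point $P_n$, and $P_n\to v_0$ uniformly.

Each $P_n$ is a trigonometric polynomial of mean zero and degree at most $n$. For large $n$ it is admissible, with $[e^{P_n}]_1\neq0$ and $|[W_{P_n}]_k|\le2|[W_0]_k|$ for $|k|>m$. Since $\operatorname{spec}u_0=\mathbb Z$, we have $[W_{P_n}]_k\to[W_0]_k$ for every $k\ne0$. Thus $\operatorname{dist}(P_n,v_0)\to0$.

Fix a large $n$ and put $d=n+2$. We make three successive perturbations, each arbitrarily small in our metric by Lemma 4.1:

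1. Add a multiple of $\cos x$ so that the exponential has full spectrum, using Lemma 4.2.
2. Add a positive multiple of $\cos(d-1)x+\cos dx$.
3. Repeat the first operation.

We obtain $P=\sum_{|j|\le d}p_jz^j$ with $p_0=0$, $p_{d-1}>0$, $p_d>0$ and $\operatorname{spec}e^P=\mathbb Z$.

We next show that $[e^P]_k>0$ for large $k$, following Hayman's saddle-point argument [8]. Choose $\rho=\rho(k)\to\infty$ with $\sum jp_j\rho^j=k$. Cauchy's formula gives

$$[e^P]_k=\frac{e^{P(\rho)}}{2\pi\rho^k}\int_{-\pi}^{\pi}e^{\Theta(\alpha)}\,\mathrm d\alpha,\qquad\Theta(\alpha)=\sum_jp_j\rho^j(e^{ij\alpha}-1-ij\alpha).$$

The terms with $j\le d-2$ contribute $O(\rho^{d-2}\alpha^2)$. Since $d$ and $d-1$ are coprime, $2-\cos d\alpha-\cos(d-1)\alpha$ is at least a positive multiple of $\alpha^2$ on $[-\pi,\pi]$. Therefore, for some $c'>0$ and large $\rho$,
$$\operatorname{Re}\Theta\le-c'\rho^{d-1}\alpha^2\quad(|\alpha|\le\pi),\qquad\operatorname{Re}\Theta\le-c'\rho^d\alpha^2\quad(|\alpha|\le1/d).$$
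Substitute $\alpha=t\rho^{-d/2}$. By dominated convergence, $\rho^{d/2}$ times the integral tends to $\int_{\mathbb R}e^{-d^2p_dt^2/2}\,\mathrm dt>0$.

It remains to choose $X\ge d$ such that $[e^P]_k>0$ for all $k\ge X$. ∎

### 4.3. Poles determine the large Fourier coefficients

For $r>1$ and a positive multiple $L$ of $q$, put

$$\xi=r^{-L}z^L,\qquad\xi'=r^{-L}z^{-L},\qquad D_L=(1-\xi)(1-\xi'),\qquad D=D_q .$$

The function $D$ is positive on $\mathbb T$ and has simple zeros at the points $r^{\pm1}\omega^j$. It divides $D_L$ as a Laurent polynomial in $z^q$, and multiplication by $D$ commutes with each $\Pi_a$.

We use the submultiplicative norm
$$\|f\|_r=\sum_k|[f]_k|\,r^{\max(k,0)},$$
for which $\|\xi\|_r=1$ and $\|\xi'\|_r=r^{-L}$. We also write $\langle k\rangle=\max(k,1)$. The next lemma is a version of Darboux's classical method.

**Lemma 4.4.** *For every integer $n\ge1$ there are constants $C,\gamma_n>0$, depending on $n,q,r$, such that, whenever $\|f\|_r<\infty$,*

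$$|[fD^{-n}]_k|\,r^k\le C\|f\|_r\langle k\rangle^{n-1}\qquad\text{for all }k\in\mathbb Z,\tag{4.1}$$

$$[fD^{-n}]_k\,r^kk^{1-n}\to\gamma_n(\Pi_af)(r)\qquad\text{as }k\to+\infty,\ k\equiv a\pmod q.\tag{4.2}$$

*Proof.* The spectrum of $D^{-n}$ is $q\mathbb Z$, and for $l\ge0$

$$[D^{-n}]_{\pm ql}=r^{-ql}\sum_{i\ge0}\binom{l+i+n-1}{n-1}\binom{i+n-1}{n-1}r^{-2qi}.\tag{4.3}$$

Hence the numbers $y_k=[D^{-n}]_kr^k$ satisfy $0\le y_k\le C\langle k\rangle^{n-1}$. They also satisfy $y_k\sim\gamma_nk^{n-1}$ as $k\to+\infty$ in $q\mathbb Z$, for some $\gamma_n>0$. Now
$$[fD^{-n}]_kr^k=\sum_i[f]_i\,r^iy_{k-i},\qquad r^iy_{k-i}\le C\,r^{\max(i,0)}\langle k\rangle^{n-1},$$
where for $i<0$ we have used the boundedness of $r^{i}(1+|i|)^{n-1}$. This proves (4.1), and (4.2) follows by dominated convergence. ∎

### 4.4. All but $\varphi(q)+1$ residue classes can be hidden

**Proposition 4.5.** *Let $P$ be $q$-regular and let $\varepsilon>0$. There exist an admissible $v$ with $\operatorname{dist}(v,P)<\varepsilon$ and constants $r>1$ and $c,C>0$ such that:*

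(a) *$\operatorname{spec}v\subset B_q$, and $|[v]_k|\le Cr^{-k}$ for $k\ge1$;*

(b) *$|[e^v]_k|\ge ck^{N-1}r^{-k}$ for all positive $k\in B_q$, and the sign of $[e^v]_k$ is eventually constant as $k\to+\infty$ in each residue class modulo $q$ contained in $B_q$;*

(c) *$[e^v]_k=0$ for all but finitely many $k\notin B_q$.*

*Proof.* Let $d$ be the degree of $P$, and let $p_d>0$ be its leading coefficient. We pass from $P$ to $v$ in four steps, each of length less than $\varepsilon/4$. The parameters of each step are fixed before the next begins.

**Step 1. Introducing distant poles.** Put $v_1=P-M\log D$, which tends uniformly to $P$ as $r\to\infty$. The new positive modes of $v_1$ are the $ql$ with $l\ge1$, and $[v_1]_{ql}=Mr^{-ql}/l$. The coefficients of $e^P$ and of $D^{-M}$ on $q\mathbb Z$ are positive. Hence (4.3) gives

$$[e^{v_1}]_{ql}\ge[e^P]_q\,[D^{-M}]_{q(l-1)}\ge\frac{[e^P]_q}{(M-1)!}\,l^{M-1}r^{-q(l-1)} .$$

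By Lemma 4.1, $\operatorname{dist}(v_1,P)\to0$ as $r\to\infty$.

Put $S=\sum_{a\in U_q,\,|a|<q}z^a$. We fix $r$ so large that, in addition:

- (R1) $[e^{v_1}]_k\ne0$ for $|k|\le d+q(N+1)$;
- (R2) $SD^N$ attains its maximum on $\mathbb T$ only at $x=0$;
- (R3) $(\Pi_ae^P)(r)>0$ for every $a$;
- (R4) $(\Pi_0e^{tP})(r)>0$ for every $t\in[0,1]$.

Condition (R1) follows from $\operatorname{spec}e^P=\mathbb Z$. For (R2), note that $S$ has a unique, nondegenerate maximum at $0$, and that the even function $SD^N$ tends to $S$ in $C^2$. Condition (R3) holds for large $r$ because only finitely many coefficients of $e^P$ are negative.

To verify (R4), put $\tau=tp_dr^d$. The real number in question is
$$\frac1q\sum_{j=0}^{q-1}\exp\big(\tau(\omega^{jd}+o(1))\big),\qquad r\to\infty,$$
where the errors do not depend on $t$. Since $\gcd(d,q)=1$, we have $\operatorname{Re}\omega^{jd}<1$ for $j\neq0$. So there is $\tau_0$, independent of large $r$, such that the positive term $j=0$ dominates the sum when $\tau\ge\tau_0$. For $0\le\tau\le\tau_0$, the expression converges uniformly to $\sum_{i\ge0}\tau^{qi}/(qi)!\ge1$.

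**Step 2. Making the poles alike.** For $T>0$ and a large multiple $L$ of $q$, put

$$v_2=PD_L^N+T(\xi+\xi')-M\log D .$$

The factor $D_L^N$ removes $P$ to order $N$ at the poles. The term containing $T$ will prevent this removal from creating small denominators in $W_{v_2}$. For fixed $T$, we have $v_2\to v_1$ uniformly as $L\to\infty$, and $|[v_2]_k|\le Cr^{-k}$ for $k\geq1$, with $C$ independent of $L$.

We first find the coefficients of $e^{v_2}$. Expand
$$\exp\big((1-t)^NP+Tt\big)=\sum_{m\ge0}h_m(z)\,t^m,\qquad c_{m,a}=(\Pi_ah_m)(r).$$
The functions $h_m$ do not depend on $L$, and $\sum\|h_m\|_r<\infty$. Moreover,
$$\Big\|D^Me^{v_2}-\sum_mh_m\xi^m\Big\|_r=O(r^{-L}).$$
By Lemma 4.4, the quantity
$$k^{1-M}\sup_{i\le k}\Big|[h_mD^{-M}]_i\,r^i-\gamma_Mc_{m,i}\,i_+^{M-1}\Big|,\qquad k\ge1,$$
is at most $C\|h_m\|_r$, and it tends to zero as $k\to\infty$ for each $m$. Taking $i=k-Lm$ and summing over $m$, we obtain

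$$[e^{v_2}]_k\,r^kk^{1-M}=\gamma_M\sum_{m\ge0}c_{m,k}\Big(1-\frac{Lm}{k}\Big)_+^{M-1}+o(1)\qquad\text{as }\min(k,L)\to\infty.\tag{4.4}$$

We now choose $T$ so that this sum stays away from zero at all large modes of $v_2$.

*Multiples of $q$.* We have $\sum_mc_{m,0}t^m=e^{Tt}F(t)$, where
$$F(t)=\big(\Pi_0e^{(1-t)^NP}\big)(r)=\sum_{i\ge0}F_it^i .$$
The function $F$ is entire and independent of $T$. By (R4), $\mu=\min_{[0,1]}F$ is positive. Let $E_n=\sum_{0\le j\le n}T^j/j!$, with $E_n=0$ for $n<0$. Then
$$\sum_{m\le n}c_{m,0}=\sum_{i\geq0}F_iE_{n-i}.$$

Put $\rho_n=E_{n-1}/E_n\in[0,1)$ for $n\ge0$, and $\rho_n=0$ for $n<0$. For $n\geq0$, the number $T\rho_n$ is the mean of a Poisson variable of parameter $T$ conditioned to be at most $n$. So $\rho_n$ is nondecreasing. It follows that
$$n-T\rho_n=\sum_{i\ge1}\frac{E_{n-i}}{E_n}=\sum_{i\ge1}\rho_n\rho_{n-1}\cdots\rho_{n-i+1}$$
is also nondecreasing for $n\ge0$. Hence $0\le\rho_{n+1}-\rho_n\le1/T$, and therefore $|E_{n-i}/E_n-\rho_n^i|\le i^2/T$. For large $T$ we conclude that

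$$\sum_{m\le n}c_{m,0}\ge E_n\Big(F(\rho_n)-\frac1T\sum_ii^2|F_i|\Big)\ge\frac\mu2\qquad\text{for all }n\ge0 .$$

The weights in (4.4) decrease from $1$ to $0$. By summation by parts, the sum in (4.4) is at least $\mu/2$ whenever $q\mid k$.

*The remaining modes.* The other modes $k>d$ of $v_2$ have the form $k=Ln+a$, with $1\le n\le N$ and $a\in\operatorname{spec}P$. As $L\to\infty$, the sum in (4.4) tends to
$$\sum_{m<n}c_{m,a}(1-m/n)^{M-1}.$$
This is a polynomial in $T$ of degree $n-1$. Its leading coefficient is $n^{1-M}(\Pi_ae^P)(r)/(n-1)!$, which is positive by (R3). There are finitely many pairs $(n,a)$, so all these limits are positive for large $T$.

Fix such a $T$. Then (4.4) gives condition (b) of Lemma 4.1 as $L\to\infty$. Condition (a) also holds: $[e^{v_1}]_k\ne0$ on $q\mathbb Z\cup\operatorname{spec}P$, and any other fixed mode of $v_2$ vanishes for large $L$. Thus $\operatorname{dist}(v_2,v_1)\to0$.

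We fix $L$ so large that (R1) holds for $v_2$ and, for some $c>0$,

$$[e^{v_2}]_k\ge ck^{M-1}r^{-k}\qquad\text{for all positive }k\in q\mathbb Z.\tag{4.5}$$

Here large $k$ are covered by (4.4), and the finitely many others by convergence to $[e^{v_1}]_k>0$.

**Step 3. Making all of $U_q$ visible.** Put

$$v_3=v_2+\eta SD^N=\sigma+D^N\theta-2N\log D,$$
where
$$\sigma=T(\xi+\xi'),\qquad\theta=P\,(D_L/D)^N+\eta S .$$

Both $\sigma$ and $\theta$ are Laurent polynomials, with $\operatorname{spec}\sigma\subset q\mathbb Z$ and $\operatorname{spec}\theta\subset U_q$.

As $\eta\to0$, we have $\|D^M(e^{v_3}-e^{v_2})\|_r\to0$. By (4.1), the bound (4.5) holds for $v_3$, with $c/2$ in place of $c$, when $\eta$ is small. Outside $q\mathbb Z$, the spectrum of $v_3$ lies in a fixed finite set. On that set $[e^{v_2}]_k\ne0$, by (R1) and the admissibility of $v_2$. Lemma 4.1 gives $\operatorname{dist}(v_3,v_2)\to0$.

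We fix a small $\eta$ such that $\operatorname{spec}e^{v_3}=\mathbb Z$ and $(\Pi_a\theta)(r)\ne0$ for all $a\in U_q$. This excludes only countably many values, by Lemma 4.2, (R2) and the fact that $(\Pi_aS)(r)>0$ for $a\in U_q$. Expanding the exponential gives

$$e^{v_3}=e^\sigma D^{-2N}+fD^{-N},\qquad f=e^\sigma\theta+D^Ng,\qquad g=e^\sigma\sum_{j\ge2}\frac{D^{N(j-2)}\theta^j}{j!}.\tag{4.6}$$

The term $e^\sigma D^{-2N}$ has spectrum in $q\mathbb Z$. For $a\in U_q$ we have $(\Pi_af)(r)=e^{\sigma(r)}(\Pi_a\theta)(r)\ne0$. Since no coefficient of $e^{v_3}$ vanishes, (4.2) and (4.5) show that $v_3$ satisfies (b). It also satisfies (a).

**Step 4. Making the profile rational.** The Ramanujan sums $\sum_{a\in U_q,\,0<a<q}\omega^{aj}$ are integers of absolute value at most $\varphi(q)$. Hence
$$n_j=\varphi(q)+\sum_{a\in U_q,\ 0<a<q}\omega^{aj}$$
is a nonnegative integer. Define $\Lambda h(z)=\sum_{j=0}^{q-1}n_jh(\omega^jz)$. This operator multiplies the $k$th coefficient by $q\varphi(q)$ if $q\mid k$, by $q$ if $k\in U_q$, and by $0$ otherwise.

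Put $\chi_0=\sigma/(q\varphi(q))$ and $\chi=\chi_0+D^N\theta/q$, so that $\Lambda\chi=\sigma+D^N\theta$. For large integers $m$, define
$$\psi_m=\Lambda\big(m\log(1+\chi/m)\big),\qquad v_4=\psi_m-2N\log D .$$
The function $\psi_m$ is holomorphic near the annulus $\Omega=\{(2r)^{-1}\le|z|\le2r\}$, and it converges uniformly on $\Omega$ to $\sigma+D^N\theta$. It is real and even on $\mathbb T$, and its spectrum lies in $B_q$. Because the $n_j$ are nonnegative integers,

$$e^{\psi_m}=\prod_{j=0}^{q-1}\Big(1+\frac{\chi(\omega^jz)}m\Big)^{mn_j}\tag{4.7}$$

is a Laurent polynomial.

The difference $\log(1+\chi/m)-\log(1+\chi_0/m)$ vanishes to order at least $N$ at every zero of $D$. Its second term has spectrum in $q\mathbb Z$. Consequently,
$$\psi_m=\sigma_m+D^N\theta_m,$$
where $\sigma_m=\Pi_0\psi_m$, and $\theta_m$ is holomorphic near $\Omega$ with spectrum in $U_q$. Since $D$ has no zero on $\partial\Omega$, the maximum principle shows that $\theta_m\to\theta$ uniformly on $\Omega$. Also $\sigma_m\to\sigma$ uniformly on $\Omega$.

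Thus (4.6) holds for $v_4$, with holomorphic functions $f_m,g_m$ in place of $f,g$. Uniform convergence on $\Omega$ implies convergence in $\|\cdot\|_r$, so
$$\|f_m-f\|_r\to0,\qquad\|D^M(e^{v_4}-e^{v_3})\|_r\to0 .$$
Apply (4.1) with $n=N$ on $U_q$ and with $n=M$ on $q\mathbb Z$. Together with the lower bounds of Step 3, this gives, for large $m$,
$$|[e^{v_4}]_k-[e^{v_3}]_k|\le\tfrac12|[e^{v_3}]_k|\qquad\text{for all positive }k\in B_q.$$
Hence $v_4$ satisfies (a) and (b), with constants independent of $m$. Since $N-1=s+1$, Lemma 4.1 gives $\operatorname{dist}(v_4,v_3)\to0$.

Finally, let $a\notin B_q$. By (4.6), $\Pi_ae^{v_4}=\Pi_ag_m$, which is holomorphic on $\Omega$. By (4.7), the same function is a Laurent polynomial divided by $D^{2N}$. All zeros of $D$ lie in $\Omega$, so $\Pi_ae^{v_4}$ is itself a Laurent polynomial. This is (c), and we take $v=v_4$. ∎

### 4.5. Proof of Theorem 3.2

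#### (i) Sparsity of the visible modes

Choose $P$ close to $v_0$, and $X$, by Lemma 4.3. Let $q$ be the product of the primes in $(X,Y]$. The sum of the reciprocals of the primes diverges, so we can choose $Y$ with
$$\frac{\varphi(q)+1}q<\frac\varepsilon{4\pi}.$$
Proposition 4.5 gives $v$, as close to $P$ as we wish, with $\operatorname{spec}e^v\subset B_q\cup Z$ for a finite set $Z=-Z$.

It remains to make the kernel $C^\infty$. For a new large multiple $L$ of $q$, with $\xi,\xi'$ defined accordingly, put
$$w=v+\frac\xi{1-\xi}+\frac{\xi'}{1-\xi'} .$$
Then $\operatorname{spec}w\subset B_q$ and $|[w]_k|\le(C+1)r^{-k}$ for $k\ge1$. Also $w\to v$ uniformly as $L\to\infty$.

Write $e^{t/(1-t)}=\sum b_mt^m$. Then $b_0=1$ and $b_m=\sum_{j=1}^m\binom{m-1}{j-1}/j!$ for $m\geq1$. So $b_m\ge1$, and $b_m$ grows faster than every power of $m$. The recurrence
$$(m+1)b_{m+1}=(2m+1)b_m-(m-1)b_{m-1},\qquad b_{-1}=0,$$
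gives $b_{m+1}\le2b_m$. It follows that $e^{w-v}=\sum_{m\in\mathbb Z}b_m^*\xi^m$ with all $b^*_m>0$, and that for large $L$
$$b_m\le b_m^*=\sum_{i\ge0}b_{m+i}b_ir^{-2Li}\le2b_m\qquad(m\ge0).$$
Setting $y_k=[e^v]_kr^k$, we have

$$[e^w]_kr^k=\sum_{m\in\mathbb Z}b_m^*\,y_{k-Lm}.\tag{4.8}$$

Choose $k_0\ge1$ such that, for $k\geq k_0$, the sign of $y_k$ is constant on each class in $B_q$. Put $C_0=4[e^v]_0(r^{k_0}+1)$, and choose $k_1\ge k_0$ with $ck_1^{N-1}\ge2C_0$. Suppose that $L\ge2k_1$ and $r^{L/2}\ge4$. Let $k\ge k_1$ belong to $B_q$, and put $m_0=\lfloor(k-k_1)/L\rfloor$.

The terms of (4.8) with $k-Lm<k_0$ have $m=m_0+j$ for some $j\ge1$. When $j\ge2$, we have $k-Lm\le-L(j-1)/2$. Since $|y_i|\le[e^v]_0r^i$, the total absolute value of these terms is at most
$$[e^v]_0\,b_{m_0}\Big(4r^{k_0}+\sum_{j\ge2}2^{j+1}4^{1-j}\Big)=C_0b_{m_0}.$$

All the other terms have the same sign. Among them, the term $m=m_0$ has absolute value at least $ck_1^{N-1}b_{m_0}\ge2C_0b_{m_0}$. The term $m=0$ has absolute value at least $ck^{N-1}$. Therefore
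$$|[e^w]_k|\,r^k\ge\tfrac c2\max\big(k^{N-1},\,b_{m_0}\big).$$

The first bound and Lemma 4.1 give $\operatorname{dist}(w,v)\to0$ as $L\to\infty$. The second shows that, for fixed $L$, the coefficients of $W_w$ decay faster than every power of $k$. So $W_w\in C^\infty$.

Finally, $\operatorname{spec}e^w\subset B_q\cup(Z+L\mathbb Z)$. This is a symmetric union of classes modulo $L$, and its density is less than $\varepsilon/2\pi$ for large $L$. We take $W=W_w$ and $u=e^w/[e^w]_0$. Since $\operatorname{dist}(w,v_0)$ can be made arbitrarily small, this proves the approximation and part (i).

#### (ii) Non-identifiability in physical space

By the above, $\operatorname{spec}u\subset A+L\mathbb Z$, where $A=-A$ consists of $n$ classes and $2\pi n/L<\varepsilon$. Let $\tau f(x)=f(x+2\pi/L)$. A partition of unity gives
$$W-G=\sum_{j=0}^{L-1}\tau^jf_j,$$
with each $f_j$ real, smooth and supported in $|x|\le2\pi/L$.

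Let $R_j(t)$ be the remainder of $t^j$ on division by the real polynomial $\prod_{a\in A}(t-e^{2\pi ia/L})$. Put $J=\sum_jR_j(\tau)f_j$. Since $\deg R_j<n$, the function $J$ is supported in $|x|\le2\pi n/L$.

The operator $\tau$ multiplies the $k$th coefficient by $e^{2\pi ik/L}$. Hence $J$ and $W-G$ have the same coefficients on $A+L\mathbb Z$. The same is true of the even part $J_{\rm e}$ of $J$. The kernel $G+J_{\rm e}$ therefore agrees with $W$ at every visible mode, and so has $u$ as a steady state. This completes the proof. ∎

## 5. Complete sets of steady states and lower bounds

### 5.1. Proof of Theorem 3.3

Let $W_0=-2\lambda\cos x$. Let $I_k$ denote the modified Bessel functions, and put $\Psi=I_1/I_0$. The steady states of $W_0$ with $[u]_1\ge0$ are the functions $e^{\beta\cos x}/I_0(\beta)$ for which $\beta\ge0$ and $\beta=2\lambda\Psi(\beta)$.

It is classical that $\Psi$ is bounded and strictly concave on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=\frac12$ [9]. So there is exactly one positive solution $\beta$, and it satisfies $2\lambda\Psi'(\beta)<1$. Call the corresponding state $u_0$. Its coefficients $I_k(\beta)/I_0(\beta)$ are all positive.

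We first claim that every kernel sufficiently close to $W_0$ in $H^3$ has at most one nonconstant steady state with $[u]_1\ge0$. Otherwise, there are kernels $W_j\to W_0$ having two such states $u_j\ne\bar u_j$. These states are bounded in $C^1$. Along a subsequence, each therefore converges uniformly to $1$ or to $u_0$. If one of them converges to $1$, we replace the other by the constant state. In every case, we obtain distinct steady states with real first coefficients and a common limit
$$u_*=e^{\beta_*\cos x}/I_0(\beta_*),\qquad\beta_*\in\{0,\beta\}.$$

Put $h_j=(u_j-\bar u_j)/\|u_j-\bar u_j\|_\infty$. Subtracting the two steady-state equations gives
$$h_j=\ell_j\,(c_j-W_j*h_j).$$
Here the logarithmic mean $\ell_j$ of $u_j$ and $\bar u_j$ tends uniformly to $u_*$, and the constants $c_j$ are bounded. The functions $W_j*h_j$ are bounded in $C^1$. So a subsequence of $h_j$ converges uniformly to some $h\ne0$ with
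$$[h]_0=0,\qquad[h]_1\in\mathbb R,\qquad h=u_*\big(c+2\lambda[h]_1\cos x\big).$$
The variance of $\cos x$ under $u_*$ is $\Psi'(\beta_*)$. Integrating against $1$ and $\cos x$ therefore gives $[h]_1=2\lambda\Psi'(\beta_*)[h]_1$. Since $2\lambda\Psi'(\beta_*)\ne1$, we find $[h]_1=0$, and then $h=0$. This contradiction proves the claim.

An even function $f\in C^2(\mathbb T)$ satisfies $|f'(x)|\le\frac\pi2\|f''\|_\infty\sin x$ on $[0,\pi]$. We can therefore choose an open $H^3$-neighbourhood $\mathcal N$ of $W_0$ in which the claim holds, every kernel is strictly attractive, and every kernel has first coefficient less than $-1$.

Apply Theorem 3.2, with $s=3$ and a sufficiently small tolerance, to obtain $W\in\mathcal N$ and $u$. Up to an additive constant, $\log u=-W*u$ is close to $\beta\cos x$ in $C^2$. So $u$ is single-peaked. Let $\mathcal H$ be the complement of the symmetric periodic set constructed in Section 4.5. Choose $\delta$ so that the $H^3$-ball of radius $\delta$ about $W$ lies in $\mathcal N$.

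For $Q$ as in the statement, $Q*u=0$, so $u$ is a steady state of $W+Q$. Every steady state has a translate with nonnegative first coefficient. By the claim, every nonconstant steady state of $W+Q$ is thus a translate of $u$. Finally, replacing $1$ by $1+\eta\cos x$ changes the free energy by
$$\tfrac14\eta^2\big(1+[W+Q]_1\big)+o(\eta^2),$$
which is negative for small $\eta\neq0$. So the constant state is not a minimiser, and the minimisers are the translates of $u$. ∎

### 5.2. Proof of Theorem 3.4

Put $v=\log u$. Differentiating the steady-state equation gives

$$u'=-u\,(W'*u).\tag{5.1}$$

#### (i) Absence of long gaps

Suppose that $(n,2n]$ contains no visible mode. Write $u=p+h$, where $p$ has degree at most $n$ and $\operatorname{spec}h\subset\{|k|>2n\}$. The product $p\,(W'*p)$ has degree at most $2n$. Projecting (5.1) onto the modes $|k|>2n$ therefore gives
$$2n\|h\|_2\le\|p\,(W'*h)+h\,(W'*u)\|_2\le2\|W'\|_2\|u\|_2\|h\|_2 .$$
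Hence $h=0$. By Equation (2.2), both $u$ and $v$ are then trigonometric polynomials. Comparing degrees in $u'=uv'$ shows that $v$ is constant, which is a contradiction.

#### (ii) The number of visible classes

We use Ax's theorem [10] in the following form. Let $y_1,\dots,y_n$ be holomorphic on a connected open subset of $\mathbb C$, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

By (5.1), the curve $t\mapsto u(\cdot+t)$ solves an ordinary differential equation in $C(\mathbb T)$ whose right-hand side is a bounded quadratic map. So $u$ and $v$ are real analytic, and they extend holomorphically to a strip. Consider
$$y_0=ix,\qquad y_j=v(x+2\pi j/q),\quad1\le j\le\varphi(q).$$
Suppose that $\sum m_jy_j$ is constant, with $m_j\in\mathbb Q$. Periodicity gives $m_0=0$. Taking the first Fourier coefficient gives $[v]_1\sum_{j\ge1}m_j\omega^j=0$. Since $\omega$ has degree $\varphi(q)$ over $\mathbb Q$, every $m_j$ vanishes. The field generated by the $y_j$ and the $e^{y_j}$ therefore has transcendence degree at least $\varphi(q)+2$.

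On the other hand, for $j\ge1$,
$$y_j=\sum_{a\bmod q}\omega^{aj}\Pi_av,\qquad e^{y_j}=\sum_{a\bmod q}\omega^{aj}\Pi_au.$$
By Equation (2.2), both $\Pi_av$ and $\Pi_au$ are Laurent polynomials in $e^{ix}$ for all but $\nu_q(u)$ classes $a$. So the transcendence degree is at most $2\nu_q(u)+2$, and hence $\nu_q(u)\ge\varphi(q)/2$. This bound applies to single-peaked states, for which
$$[v]_1=-\frac1\pi\int_0^\pi v'(x)\sin x\,\mathrm dx>0.$$

For the converse, apply Proposition 4.5 to $P=\beta\cos x$, for which $W_P=-2\lambda\cos x$. As in Section 5.1, a sufficiently close approximation gives a strictly attractive kernel and a single-peaked state. By parts (b) and (c) of the proposition, this state has $\nu_q=\varphi(q)+1$.

#### (iii) Analytic kernels

Suppose that $|[W]_k|\le Ce^{-\alpha|k|}$ with $\alpha>0$. If $u$ is holomorphic for $|\operatorname{Im}x|<\rho$, then Equation (2.2) shows that $v$ is holomorphic for $|\operatorname{Im}x|<\rho+\alpha$. The same then holds for $u=e^v$. By iteration, $v$ is entire.

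If $\nu_q(u)<q$, some class modulo $q$ contains only finitely many visible modes. It then contains a class $a+L\mathbb Z$ with no visible modes at all, so that
$$\sum_{j=0}^{L-1}e^{-2\pi iaj/L}\,e^{v(x+2\pi j/L)}\equiv0 .$$
Borel's theorem [11] states that if $\sum c_je^{g_j}\equiv0$, with entire functions $g_j$ and nonzero constants $c_j$, then $g_i-g_j$ is constant for some $i\ne j$. Thus two of these translates of $v$ differ by a constant. They have the same mean, so the constant is zero. Hence $u$ has a period shorter than $2\pi$, contrary to the hypothesis. This completes the proof. ∎

## 6. Discussion

We have shown that the spectral hypotheses of [1] cannot be replaced by the usual qualitative assumptions on the model. The kernel may be smooth and strictly attractive, and the profile may be single-peaked, unique up to translation and energy minimising. Even then, exact knowledge of every steady state need not determine any fixed positive proportion of the Fourier coefficients. In Theorem 3.3, all steady states have zero coefficients on $\mathcal H$. So the two-profile condition of [1] fails there as well, for every pair of profiles.

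These are worst-case results for exact data at one interaction strength, and we do not claim that they describe typical kernels. Any fixed finite set of modes remains visible when the perturbation in Theorem 3.2 is small enough. By Theorem 3.4(ii), a single-peaked state whose spectrum lies in a periodic set of density $\varepsilon$ requires a period $q$ with $\varphi(q)/q\le2\varepsilon$. This forces $q$ to be doubly exponential in $1/\varepsilon$. The alternative kernels of Theorem 3.2(ii) may be very large near the origin and, unlike those of Theorem 3.3, may have additional steady states.

Several questions remain open. We do not know whether the spectrum of a nonconstant steady state can have density exactly zero. Nor do we know whether a single-peaked state of an analytic kernel can hide a set of positive density that contains no residue class. It would also be interesting to close the gap between $\varphi(q)/2$ and $\varphi(q)+1$, and to determine how much of a smooth kernel can remain hidden when the interaction strength is varied.
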